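\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Convergence of the Mean-Field Hierarchy for the Longest Common Subsequence Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Longest Common Subsequence (LCS) problem for two random words has a solvable mean-field version,
in which the matches are independent. Boutet de Monvel refined it into a hierarchy of approximations
$\gamma_S^{(k)}$, each given by a root of a polynomial that records $k$ steps of the cavity equations
with the true correlations among matches. We prove that this root is unique in $[0,1]$ and that
$\gamma_S^{(k)}$ converges to the Chv\'atal--Sankoff constant as $k\to\infty$, for every alphabet size
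$S\ge2$. The proof rests on a uniqueness theorem for the cavity equations of the unapproximated model.
Among stationary solutions that do not anticipate the letters there is at most one of each slope. It is
a function of the two words and, for slopes in $(-1,1)$, its traceback alignments coalesce. At every
length ratio where the limit shape is differentiable, hence at all but countably many, the cavity fields
of long finite words converge in probability to such a solution. These results hold for independent
letters with any common law on a finite alphabet of at least two letters, and for a class of alignment
scores that includes the edit distance. No rate of convergence is obtained.
\end{abstract}

\maketitle

\section{Introduction}

Comparing two sequences by the length of their longest common subsequence (LCS) is a basic task in
molecular biology and in text processing. In the Random String model the sequences $X$ and $Y$ consist of
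independent uniform letters from an alphabet of size $S$. If both have length $N$, their LCS has length
$\gamma_SN+o(N)$ \cite{CS}. The constant $\gamma_S$ is not known for any $S\ge2$. There are
computer-assisted bounds \cite{Lueker,Heineman}, a rate of convergence for the mean \cite{Alexander}, and
the limit $\gamma_S\sqrt S\to2$ \cite{KLM}. The difficulty is that the match variables
$\epsilon_{ij}=\delta_{X_i,Y_j}$ are correlated at all distances. If they are made independent one gets the
Bernoulli Matching model, whose constant is $\gamma_S^B=2/(1+\sqrt S)$ \cite{Sepp,BdM1} and whose
fluctuations are known \cite{MN}. Its solution comes from the ``cavity equations'' for the local gradients
of the LCS length, which have a family of invariant product measures.

Boutet de Monvel \cite{BdM2} proposed a way back from this mean-field model to the real one. One starts
from independent gradients of mean $p$, iterates the cavity equations $k$ times with the true matches, and
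asks that the mean be again $p$. This is a polynomial equation $f^{(k)}(p)=p$, and twice its root is an
approximation $\gamma_S^{(k)}$. He checked that the positive root is unique for $k\le5$ and found the values
to be accurate. However, the independence assumed at the start is false in the real model, and the large
$S$ expansion of the scheme appeared to diverge with $k$. It was thus unclear whether the hierarchy leads to
$\gamma_S$. The question is not settled by subadditivity, which controls sums of gradients. One needs to know
that an individual gradient settles down.

We show here that the hierarchy does converge, for every $S$. To this end we prove uniqueness and stability
theorems for the stationary states of the Random String model itself. They are the counterpart of the
classification given for the Bernoulli Matching model in the appendix of \cite{BdM2}. We also determine the
coefficient whose divergence was suspected there. It grows like $k^2$, not $k^3$.

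The closest rigorous work concerns independent disorder. Comparing two copies of a system through their
discrepancies is Liggett's method \cite{Liggett}, applied to queues in series by Mountford and Prabhakar
\cite{MP}. In percolation models the stationary states are called Busemann functions. They are constructed by
averaging in \cite{DH,GRS,JRA}, and coalescence of geodesics goes back to Licea and Newman \cite{LN}. We
borrow these general strategies. Their uniqueness and coalescence steps modify the disorder in a bounded region,
which cannot be done here, because one letter governs a whole row of the lattice. For words, Bukh and Cox
\cite{BC} studied the stationary state when one word is periodic, and Tiskin \cite{Tiskin} used the
description of the LCS as a network of comparators, which we also use. Our new ingredient is
Lemma~\ref{screen}. It gives an explicit continuation of the two words, copied from their own last letters,
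that erases the influence of a given piece of the boundary.

\section{The cavity equations of the Random String model}

Let $(X_i)_{i\in\Z}$ and $(Y_j)_{j\in\Z}$ be independent letters with a common law $\pi$ on an alphabet of
size $2\le S<\infty$, all $\pi_a$ being positive. Let $\epsilon_{ij}=s(X_i,Y_j)$, where $s$ is symmetric and
\[
s(a,a)=1,\qquad 0\le s(a,b)\le\theta<1\quad(a\ne b).
\]
These assumptions are in force throughout. The LCS is the case $\theta=0$, and $s(a,b)=1/2$ for $a\neq b$
gives the edit distance.

A \emph{path} in $\Z^2$ has steps $e_1$, $e_2$ and $e_1+e_2$. A diagonal step into $(i,j)$ has weight
$\epsilon_{ij}$, and the other steps have weight $0$. For $u\le z$ (coordinatewise), let $L(u,z)$ be the largest
weight of a path from $u$ to $z$. It is the optimal alignment score of the corresponding factors of $X$ and $Y$.
By superadditivity the \emph{limit shape}
\[
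\Gamma(x,y)=\lim_{n\to\infty} n^{-1}\E L\big(0,(\lfloor nx\rfloor,\lfloor ny\rfloor)\big)
\]
exists. It is symmetric, concave and homogeneous. We write $\gamma=\Gamma(1,1)$, which is $\gamma_S$ for the
LCS of uniform words. Changing, adding or removing a letter changes $L$ by at most $1$. The bounded difference
inequality, applied on a finite mesh of end points, therefore gives
\begin{equation}\label{lln}
n^{-1}\max\big\{|L(u,z)-\Gamma(z-u)|:\ u\le z,\ u,z\in[-n,n]^2\big\}\to0\quad\text{in probability.}
\end{equation}
We shall need the convex function
\begin{equation}\label{H}
H(\lambda)=\max_{|t|\le1}\{\lambda t+\Gamma(1-t,1+t)\},\qquad|\lambda|\le1 .
\end{equation}
Symmetry and concavity give $H(0)=\gamma$. Greedy embedding of $X$ in $Y$ gives $\Gamma(x,y)=x$ for $y>Sx$,
so $H(\lambda)>|\lambda|$ when $|\lambda|<1$. Call $\lambda\in[-1,1]$ \emph{extreme} if it is not interior to
an interval on which $H$ is affine.

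The function $h=L(u,\cdot)$ satisfies
\begin{equation}\label{rec}
h(i,j)=\max\{h(i-1,j),\,h(i,j-1),\,h(i-1,j-1)+\epsilon_{ij}\}.
\end{equation}
For the \emph{cavity fields} $\nu_{ij}=h(i,j)-h(i-1,j)$ and $\mu_{ij}=h(i,j)-h(i,j-1)$ this reads
\begin{equation}\label{cav}
\nu_{ij}=m_{ij}-\mu_{i-1,j},\qquad \mu_{ij}=m_{ij}-\nu_{i,j-1},\qquad
m_{ij}=\max(\epsilon_{ij},\nu_{i,j-1},\mu_{i-1,j}).
\end{equation}
These are the cavity equations. They preserve the range $[0,1]$. We regard $t=i+j$ as time, so that fields given
at time $0$ determine the fields at all later times. Let $f^{(k)}(p)$ be the mean of $\nu$ at time $k$ when
the fields at time $0$ are Bernoulli variables of mean $p$, independent of each other and of the words. This is
the polynomial of \cite{BdM2}.

\begin{theorem}\label{T1}
For every $k\ge1$ the equation $f^{(k)}(p)=p$ has exactly one root $p^{(k)}$ in $[0,1]$. As $k\to\infty$,
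$f^{(k)}\to\gamma/2$ uniformly on $[0,1]$. In particular $\gamma^{(k)}=2p^{(k)}\to\gamma$.
\end{theorem}

By a \emph{solution} we mean a family of fields in $[0,1]$ satisfying (\ref{cav}) on all of $\Z^2$. We
identify it with its height function $h$, defined up to a constant. A random solution is \emph{stationary} if
the joint law of letters and fields is invariant under translations, where $e_1$ shifts $X$ and $e_2$ shifts $Y$.
Let $\mathcal F_z$ be generated by the letters $X_i$ ($i\le z_1$) and $Y_j$ ($j\le z_2$) and by the fields at
sites $u\le z$. The solution is \emph{causal} if, for every $z$, the remaining letters are independent with
law $\pi$ conditionally on $\mathcal F_z$. The same terms apply to a pair of solutions for the same words,
with the fields of both included.

For a stationary solution, let $\alpha$ and $\beta$ be the conditional means of $\nu_0$ and $\mu_0$ given the
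translation invariant events. The ergodic limit of $h(nd)/n$ along a lattice direction $d$ is invariant under all
translations, because the fields are bounded. It therefore equals $\alpha d_1+\beta d_2$. Since $h$ is Lipschitz,
\begin{equation}\label{erg}
h(z)-h(0)=\alpha z_1+\beta z_2+o(|z|)\quad\text{almost surely.}
\end{equation}
As $m_{ij}\le1$, we have $\alpha+\beta\le1$. The \emph{slope} is $\Lambda=\alpha-\beta$. A \emph{pure state}
of slope $\lambda$ is a stationary causal solution with $\Lambda=\lambda$ almost surely.

\begin{theorem}\label{T2}
(a) For each $\lambda\in[-1,1]$ there is at most one pure state $h^\lambda$ of slope $\lambda$, and there is one
if $\lambda$ is extreme. Its fields at $z$ are measurable functions of the letters $X_i$, $i\le z_1$, and $Y_j$,
$j\le z_2$. It has $\alpha+\beta=H(\lambda)$. Every stationary causal solution is a mixture of pure states.

(b) Let the fields at time $0$ form a stationary ergodic sequence in $[0,1]^2$, independent of the words. Let
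$p_t,p'_t$ be the means of $\nu,\mu$ at time $t$, and let $\lambda=p_0-p'_0$. Then $p_t-p'_t=\lambda$ and
$p_t+p'_t\to H(\lambda)$. If $\lambda$ is extreme, then moreover
$\E|\nu_z-\nu_z^\lambda|+\E|\mu_z-\mu_z^\lambda|\to0$ as $z_1+z_2\to\infty$.
\end{theorem}

The \emph{traceback} of a solution moves from $z$ to $z-e_1$ if $\nu_z=0$, otherwise to $z-e_2$ if $\mu_z=0$,
and otherwise to $z-e_1-e_2$. This is the usual rule for reading off an optimal alignment.

\begin{theorem}\label{T3}
(a) Suppose that $\Gamma$ is differentiable at $(1,r)$, with gradient $(p,p')$. This holds for all but countably
many $r>0$. Then the pure state of slope $\lambda=p-p'$ exists. If $N,M\to\infty$ with $M/N\to r$, then for
every fixed $z$
\[
L((-N,-M),z)-L((-N,-M),0)\to h^\lambda(z)-h^\lambda(0)\quad\text{in probability.}
\]

(b) In a pure state of slope $|\lambda|<1$, the tracebacks from any two sites merge almost surely.
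\end{theorem}

For the LCS of uniform words one can see exactly what the mean-field theory neglects. In that case (\ref{cav})
gives
\[
\nu_{ij}-\nu_{i,j-1}=\epsilon_{ij}(1-\nu_{i,j-1}-\mu_{i-1,j})-(1-\epsilon_{ij})\nu_{i,j-1}\mu_{i-1,j}.
\]
By causality $\epsilon_{ij}$ is independent of $\nu_{i,j-1}$, and also of $\mu_{i-1,j}$. Taking means in a pure
state we get
\[
1=\alpha+\beta+(S-1)\,\E[\nu_{i,j-1}\mu_{i-1,j}\mid X_i\ne Y_j].
\]
The Bernoulli Matching relation of \cite{BdM2} is this identity with the last factor replaced by $\alpha\beta$.

\section{Comparison of two solutions}

A \emph{staircase} is a lattice walk with steps $e_1$ and $-e_2$. Let $\sigma_t$ be the staircase through the
sites with $i+j\in\{t-1,t\}$. Its bonds carry the fields at time $t$.

Along any path, a height function increases by at least the weight of the path. We call the path \emph{tight} if
there is equality. Tracebacks are tight paths read backwards. By (\ref{rec}), every site $z$ above a staircase
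$\sigma$ is the end of a tight path from $\sigma$, so that
\begin{equation}\label{var}
h(z)=\max\{h(u)+L(u,z):\ u\in\sigma,\ u\le z\}.
\end{equation}
We use this for $\sigma_t$, and for a staircase joining the upper left and lower right corners of a box that
contains $z$. For a stationary solution, take $\sigma=\sigma_0$ and $z=(n,n)$. Then (\ref{lln}), (\ref{erg}) and
(\ref{var}) give
\begin{equation}\label{curve}
\alpha+\beta=H(\Lambda)\quad\text{almost surely.}
\end{equation}

Give the bond $\{z-e_1,z\}$ the occupation $\eta=\nu_z$, and the bond $\{z-e_2,z\}$ the occupation
$\eta=1-\mu_z$. Equation (\ref{cav}) maps the occupations $(\eta_1,\eta_2)$ of the left and lower sides of a
cell to those of its upper and right sides, by
\[
T(\eta_1,\eta_2)=\big(\max\{0,\eta_1+\eta_2-1,\eta_1+\epsilon-1\},\ \min\{1,\eta_1+\eta_2,\eta_2+1-\epsilon\}\big).
\]
The map $T$ is nondecreasing and preserves the sum of the coordinates. As in \cite{CT}, it follows that
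\begin{equation}\label{contr}
\sum(T\eta'-T\eta)_+\le\sum\big(T(\eta\vee\eta')-T\eta\big)=\sum(\eta'-\eta)_+ .
\end{equation}

For two solutions $h,h'$, the difference $D=h'-h$ changes by $\eta'-\eta$ at each step of a staircase. We write
$h\preceq h'$ if $\eta\le\eta'$ on every bond. By (\ref{contr}), the positive and the negative variation of $D$
along a staircase can only decrease when the staircase is pushed forward across a cell.

We now show that a suitable continuation of the words forces a strict decrease. Fix integers $1\le w<\ell$ and
define the window
\[
W=\{(-t,0),(0,-t):0\le t\le w\}.
\]
Let $(Z_i)_{i\in\Z}$ be the $2\ell$-periodic word with
\[
Z_{-\ell+1}\cdots Z_\ell=X_{-\ell+1}\cdots X_0\,Y_{-\ell+1}\cdots Y_0 .
\]
Say that $h$ is \emph{$(w,\ell)$-regular} if $Z$ has least period $2\ell$ and
\begin{equation}\label{reg}
h(0)-h(-\ell,0)<\ell-w,\qquad h(0)-h(0,-\ell)<\ell-w .
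\end{equation}

\begin{lemma}\label{screen}
Let $h$ be a $(w,\ell)$-regular solution and let $K>\ell+8\ell^2/(1-\theta)$ be an integer. Suppose that
\begin{equation}\label{cont}
X_i=Z_i,\qquad Y_i=Z_{i+\ell}\qquad(1\le i\le K).
\end{equation}
Then no tight path starting in $W$ reaches a site with $\max(i,j)\ge K$.
\end{lemma}

\emph{Proof.} Normalize $h(0)=0$. By the definition of $Z$, (\ref{cont}) holds for $-\ell<i\le K$. In this range
the two diagonals $i-j=\pm\ell$ consist entirely of matches. Following them from $(0,-\ell)$ and $(-\ell,0)$ and
using (\ref{reg}), we get
\begin{equation}\label{walls}
h(i,i-\ell)>i-\ell+w,\qquad h(i-\ell,i)>i-\ell+w\qquad(0\le i\le K).
\end{equation}

Suppose a tight path starts at $u\in W$, and stop it at its first site $z$ with $\max(z_1,z_2)=K$. We have
$h(u)\le0$ and $u_1,u_2\ge-w$. So every site $(i,j)$ of the path has $h(i,j)\le\min(i,j)+w$. By (\ref{walls})
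the path touches neither diagonal. It therefore stays in the strip $|i-j|<\ell$.

In particular $z\ge(K,K-\ell)$ or $z\ge(K-\ell,K)$. Hence $h(z)\ge K-\ell$ by (\ref{walls}), and the path has
weight at least $K-\ell$. Let it have $n_0$ non-diagonal steps, $n_1$ diagonal steps on equal letters and $n_2$
diagonal steps on unequal letters. Then
\[
n_0+2n_1+2n_2\le2K+w,\qquad n_1+\theta n_2\ge K-\ell .
\]
Thus $n_0+2(1-\theta)n_2\le3\ell$, and so $n_0+n_2+1\le4\ell/(1-\theta)$.

A run of $2\ell$ consecutive matches on a diagonal $i-j=d$ with $|d|<\ell$ would give $Z$ the period
$\ell-d\in(0,2\ell)$, which is excluded. Hence the weight is at most
\[
n_1+n_2\le2\ell(n_0+n_2+1)\le\frac{8\ell^2}{1-\theta}<K-\ell ,
\]
a contradiction. \eop

Regularity is an $\mathcal F_0$-measurable event. For a causal solution, (\ref{cont}) has conditional probability
at least $(\min_a\pi_a)^{2K}$ given $\mathcal F_0$. The probability that $Z$ has a period smaller than $2\ell$ is
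at most $\ell(\max_a\pi_a)^\ell$. So by (\ref{erg}), for a stationary solution and fixed $w$,
\begin{equation}\label{regprob}
\PP\big(\alpha<1,\ \beta<1,\ h\text{ is not }(w,\ell)\text{-regular}\big)\to0\qquad(\ell\to\infty).
\end{equation}

\begin{proposition}\label{order}
Let $(h,h')$ be a stationary causal pair, with slopes $\Lambda,\Lambda'$. Then $h\preceq h'$ almost surely on
the event $\{\Lambda\le\Lambda'\}$.
\end{proposition}

\emph{Proof.} By stationarity, the two sides of (\ref{contr}) have the same mean in each cell. So almost surely
there is equality in every cell, and likewise with $h$ and $h'$ exchanged. Consequently:
\begin{quote}
($*$) the positive and the negative variation of $D$ are the same along any two finite staircases with the same
end points.
\end{quote}

We first show that $h\preceq h'$ or $h'\preceq h$ almost surely. Suppose this fails with positive probability.
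A solution with $\alpha=1$ has $\beta=0$ and $\eta\equiv1$, and one with $\beta=1$ has $\eta\equiv0$. These are
comparable with every solution. So on the event in question both solutions have $\alpha,\beta<1$.

On this event, some box contains a bond with $\eta'>\eta$ and a bond with $\eta'<\eta$. Every bond of the box
lies on a staircase from its upper left to its lower right corner. By ($*$), $D$ is not monotone along the
staircase formed by its upper and right sides. Translate, exchange $h$ and $h'$ if necessary, and apply
(\ref{regprob}) to $h'$. We find $w$ and $\ell$ for which the following $\mathcal F_0$-measurable event has
positive probability: $h'$ is $(w,\ell)$-regular, and the staircase $W$ contains sites $a,b,c$, in this order, with
\[
D(b)>q:=\max\{D(a),D(c)\}.
\]
By causality, (\ref{cont}) holds as well with positive probability. We show that this contradicts ($*$).

Consider the two staircases
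\[
\sigma:\ (-K,K)\to(-K,0)\to(0,0)\to(0,-K)\to(K,-K),\qquad
\sigma':\ (-K,K)\to(K,K)\to(K,-K).
\]
On $\sigma$, put $h''=\min(h',h+q)$ between $a$ and $c$, and $h''=h'$ elsewhere. The two definitions agree at $a$
and $c$, and the fields of $h''$ lie in $[0,1]$. Extend $h''$ up to $\sigma'$ by (\ref{rec}). Then $h''\le h'$.

Each site of $\sigma'$ is the end of a path from $\sigma$ that is tight for $h'$. By Lemma~\ref{screen} this path
starts outside $W$, where $h''=h'$. Hence $h''=h'$ on $\sigma'$. Write $V_\sigma$ for total variation along
$\sigma$. By (\ref{contr}),
\[
V_{\sigma'}(D)=V_{\sigma'}(h''-h)\le V_\sigma(h''-h)<V_\sigma(D).
\]
The last inequality holds because $h''-h$ is $D$ with a nonzero bump cut off at height $q$. This contradicts ($*$).

Finally, consider the invariant event $\{h'\preceq h,\ \Lambda\le\Lambda'\}$. There the nonnegative variable
$(\nu_z-\nu'_z)+(\mu'_z-\mu_z)$ has conditional mean $\Lambda-\Lambda'\le0$. So it vanishes, and the two solutions
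have the same fields. \eop

\section{Convergence of the hierarchy}

We take weak limits of joint laws of letters and fields, on a compact product space. Fields that are defined only
in a half-plane or a quadrant are set to $0$ elsewhere. Causality is preserved by mixtures and by weak limits.
Indeed it consists of the identities $\E[\phi\psi]=\E[\phi]\,\pi(\psi)$, where $\phi$ is a continuous local
$\mathcal F_z$-measurable function and $\psi$ is a local function of the remaining letters.

\medskip
\emph{Proof of Theorem~\ref{T2}. Step 1: uniqueness.}
Take two pure states of slope $\lambda$ and couple them independently given the words. By causality, the
conditional law of the fields at sites $u\le z$, given all the letters, depends only on the letters up to $z$.
So the pair is stationary and causal. By Proposition~\ref{order} its two members have the same fields. This proves
uniqueness. Applied to two copies of one state, it shows that the fields are functions of the words, and by
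causality of the letters up to $z$ only. The value of $\alpha+\beta$ is given by (\ref{curve}).

The slope of a stationary causal solution is translation invariant, and is $\mathcal F_z$-measurable for every $z$
by (\ref{erg}). Conditioning on it therefore preserves stationarity and causality. This gives the statement on
mixtures.

\medskip
\emph{Step 2: time averages and existence.}
Let $h$ start from data as in (b). Since $T$ preserves sums, $p_t-p'_t=\lambda$. Put $v_t=p_t+p'_t$. Then
\[
\E[h(n,n)-h(0,0)]=\sum_{m=1}^n(p_{2m}+p'_{2m-1})=\frac12\sum_{t=1}^{2n}v_t .
\]
The ergodic theorem gives $h(t,-t)-h(0,0)=\lambda t+o(|t|)$. With (\ref{lln}) and (\ref{var}) we obtain
\begin{equation}\label{ces}
\frac1n\sum_{t=1}^nv_t\to H(\lambda).
\end{equation}

Translate the system so that $te_1$ becomes the origin, and average its law over $1\le t\le n$. We call any weak
limit point an \emph{averaged limit}. It is a stationary causal solution, since invariance under $e_1-e_2$ holds
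from the start. By (\ref{curve}) and (\ref{ces}),
\[
\E\Lambda=\lambda,\qquad \E H(\Lambda)=H(\lambda).
\]
Let $[\lambda_-,\lambda_+]$ be $\{\lambda\}$ if $\lambda$ is extreme, and otherwise the maximal interval around
$\lambda$ on which $H$ is affine. The case of equality in Jensen's inequality gives
\begin{equation}\label{supp}
\lambda_-\le\Lambda\le\lambda_+\quad\text{almost surely, in every averaged limit.}
\end{equation}
Independent initial data realize every $\lambda$, so a pure state exists for every extreme $\lambda$. This
completes (a). Note that $\lambda_-$ and $\lambda_+$ are extreme.

\medskip
\emph{Step 3: confinement at all large times.}
Let $(g,g')$ be a pair of evolutions whose joint law is invariant under $e_1-e_2$. Let $d_t(g,g')$ be the mean of
$\sum(\eta-\eta')_+$ over the two bonds that carry the fields of a site at time $t$. By (\ref{contr}), $d_t$ is
nonincreasing. Its limit is therefore the value of the same mean in any averaged limit of the pair.

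An averaged limit of $(h,h^{\lambda_+})$ is a stationary causal pair, because $h^{\lambda_+}$ is a function of the
letters as in (a). By (\ref{supp}) and Proposition~\ref{order}, its first member is $\preceq$ its second. The same
argument applies to $(h^{\lambda_-},h)$. Hence
\begin{equation}\label{sand}
d_t(h,h^{\lambda_+})\to0,\qquad d_t(h^{\lambda_-},h)\to0 .
\end{equation}
If $\lambda$ is extreme, this proves (b).

\medskip
\emph{Step 4: absence of oscillations.}
For general $\lambda$, let $\tilde h$ start one time step earlier from the translated data, that is,
$\tilde h(z)=h(z+e_1)$ on $\sigma_{-1}$, and let it evolve with the same words. On $\sigma_0$ we have
$0\le\tilde h-h\le1$. By (\ref{var}) this remains true at all later times. So the two members of any averaged limit
of $(h,\tilde h)$ have equal slopes, and they coincide by Proposition~\ref{order}. As in Step 3,
\[
d_t(h,\tilde h)+d_t(\tilde h,h)\to0 .
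\]

Now $\tilde h$ seen from $te_1$ has the law of $h$ seen from $(t+1)e_1$, jointly with the words. Hence every weak
limit point of $h$ seen from $te_1$, \emph{without averaging}, is a stationary solution. By (\ref{sand}) it can be
coupled between $h^{\lambda_-}$ and $h^{\lambda_+}$, so its slope lies in $[\lambda_-,\lambda_+]$. The mean slope is
$\lambda$, and $H$ is affine on this interval. Along the corresponding subsequence, (\ref{curve}) gives
\[
v_t\to\E H(\Lambda)=H(\lambda).
\]
Every subsequence has such a limit point, so $v_t\to H(\lambda)$. \eop

\emph{Proof of Theorem~\ref{T1}.} Here $\lambda=0$, so Theorem~\ref{T2}(b) gives
$f^{(k)}(p)=v_k/2\to\gamma/2$ for each $p$.

Couple the initial data for two values $p$ and $\tilde p$ so that each field differs with probability
$|p-\tilde p|$. By (\ref{contr}) the mean of $|\nu-\tilde\nu|+|\mu-\tilde\mu|$ is at most $2|p-\tilde p|$ at all
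times. Therefore
\[
|f^{(k)}(p)-f^{(k)}(\tilde p)|\le|p-\tilde p| .
\]
This makes the convergence uniform. It also shows that the polynomial $f^{(k)}(p)-p$ is nonincreasing on $[0,1]$.

This polynomial is at most $0$ at $p=1$. It is positive at $p=0$. To see this, take $z$ at time $k$, let $X_{z_1}$
and all relevant letters of $Y$ equal $a$, and let the other relevant letters of $X$ equal $b\ne a$. The fields
with first coordinate less than $z_1$ then stay in $[0,\theta]$, and $\nu_z\ge1-\theta$. A nonconstant
nonincreasing polynomial is strictly decreasing, so there is exactly one root. \eop

\section{Finite words and optimal alignments}

\emph{Proof of Theorem~\ref{T3}(a).} Write $g^u=L(u,\cdot)$. On the boundary of the quadrant $\{z\ge u\}$, the
occupations of $g^u$ are $1$ on the vertical side and $0$ on the horizontal side. Those of $g^{u-e_1}$ are also $0$
on the horizontal side, and those of $g^{u-e_2}$ are also $1$ on the vertical side. Since $T$ is nondecreasing,
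\begin{equation}\label{monge}
g^{u-e_1}\preceq g^u\preceq g^{u-e_2}\quad\text{on the quadrant.}
\end{equation}
In particular $\E L(0,(N,M))$ is concave in $N$ and concave in $M$. When concave functions converge, their slopes
converge at each point where the limit is differentiable. So for $u=(-N,-M)$, the means of the fields of $g^u$ at
any fixed site tend to $p$ and $p'$. The same holds for $g^{u-e_1}$ and $g^{u-e_2}$.

By (\ref{monge}), the three sets of fields are therefore close in $L^1$ at each fixed site. They are translates of
one another in law, jointly with the words. Hence every weak limit point of $g^u$ is a stationary causal solution
with $\E\alpha=p$ and $\E\beta=p'$.

Every solution satisfies $h(z)-h(0)\ge L(0,z)$ for $z\ge0$. By (\ref{lln}) and (\ref{erg}), almost surely
\[
\alpha x+\beta y\ge\Gamma(x,y)\quad\text{for all }x,y\ge0 .
\]
At $(1,r)$ the left side has mean $p+rp'$, which equals $\Gamma(1,r)$ by homogeneity. So there is equality at
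$(1,r)$ almost surely, and differentiability forces $(\alpha,\beta)=(p,p')$. The limit point is thus the pure state
of slope $p-p'$.

We have shown that the joint law of the words and $g^u$ converges to that of the words and $h^\lambda$. Since
$h^\lambda$ is a function of the words, the convergence holds in probability. \eop

\emph{Proof of Theorem~\ref{T3}(b).} From $|\lambda|<H(\lambda)=\alpha+\beta\le1$ we get $0<\alpha,\beta<1$. Call
$\{i\}\times\Z$ the line $i$. As $\beta>0$, a traceback spends only finitely many steps on each line. The site at
which it enters line $i-1$ is a nondecreasing function of its starting site on line $i$.

Say that two sites of line $i$ are in the same \emph{$n$-class} if their tracebacks enter line $i-n$ at the same
site. The classes are intervals. Let $\rho_n$ be the probability that a given site is the last one of its
$n$-class. It suffices to show that the nonincreasing sequence $\rho_n$ tends to $0$. For then the tracebacks of
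neighbors on a line merge, and any two tracebacks reach a common line.

Suppose that $\rho_n\ge\rho>0$ for all $n$, and fix $w\ge4/\rho$. The last sites of classes with more than $w$
elements are more than $w$ apart. So a given site is one of them with probability at most $1/w$. By
(\ref{regprob}), choose $\ell$ so that regularity fails with probability at most $\rho/4$, and take $K$ as in
Lemma~\ref{screen}. For every $n$, the following $\mathcal F_0$-measurable event then has probability at least
$\rho/2$: the solution is $(w,\ell)$-regular, and $(0,-1)$ is the last site of an $n$-class contained in $W$. If
(\ref{cont}) holds too, then by Lemma~\ref{screen} no traceback from line $K$ visits this class.

Map the last site of each $(n+K)$-class on line $K$ to the last site of the $n$-class through which its traceback
enters line $0$. The latter exists, because the next traceback enters through a later class. This map is injective
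and commutes with translation by $e_2$. So $(0,-1)$ lies in its image with probability $\rho_{n+K}$. The image
contains no last site of an unvisited class. Therefore
\[
\rho_n-\rho_{n+K}\ge\frac\rho2\,(\min_a\pi_a)^{2K}\quad\text{for all }n,
\]
which is impossible. \eop

\section{Conclusion}

The mean-field hierarchy is exact in the limit of high level, for every alphabet. The independence of the initial
fields is harmless because the Random String model forgets it. For the LCS the fields are integers, so
Theorem~\ref{T3} has a concrete meaning at the length ratios it covers, apart from the degenerate slopes $\pm1$. With
probability close to one, the last matches of the traceback alignment of two long words are determined by their
last letters, and the tracebacks from nearby end points merge within a bounded distance.

Two limitations should be stated. First, the argument gives no rate in $k$. Second, we have not addressed the
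differentiability of $\Gamma$. (For first-passage percolation with independent Gamma weights, a proof is given in
the recent preprint \cite{OpenAI}.) Theorem~\ref{T1} and the convergence of the means in Theorem~\ref{T2}(b) do not
need it. At a given length ratio, including $r=1$, our proof that the fields of finite words converge does need it.

The appendix shows that the convergence in $k$ is compatible with the singular large $S$ expansion found in
\cite{BdM2}. The correction at level $k$ is of order $k^2S^{-5/2}$. Formally it reaches the order $S^{-3/2}$ of the
gap measured there when $k$ is of order $\sqrt S$, the distance between consecutive matches of an LCS.

\section*{Appendix.- Large alphabets at a fixed level}

\begin{proposition}
For the LCS of uniform words and fixed $k\ge1$, as $S\to\infty$,
\[
\gamma_S^B-\gamma_S^{(k)}=\frac{(k-1)(k-2)}{6}\,S^{-5/2}+O(S^{-3}).
\]
\end{proposition}

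Thus the coefficient $A_k$ of $S^{-5/2}$ in the shift of the root is $(k-1)(k-2)/12$. This agrees with the values
$1/6$, $1/2$, $1$ computed in \cite{BdM2} for $k=3,4,5$.

\medskip
\emph{Proof.} Let $z$ be a site at time $k$. The field $\nu_z$ depends on the matches in the triangle
\[
\Delta=\{z-(a,b):\ a,b\ge0,\ a+b\le k-1\}.
\]
Expand its conditional mean given the matches as
\[
\sum_{F\subset\Delta}c_F(p)\prod_{e\in F}\epsilon_e ,
\]
where the $c_F$ are polynomials that do not depend on $S$. View $F$ as a bipartite graph on rows and columns. The
product has mean $S^{-\mathrm{rk}F}$, where $\mathrm{rk}F$ is the number of edges in a spanning forest. In the
Bernoulli Matching model it has mean $S^{-|F|}$. The two agree on forests. A graph with a cycle has rank at least
$4$, unless it consists of the four corners of a rectangle. With $f^B$ denoting the Bernoulli Matching polynomial,
\[
f^{(k)}(p)-f^B(p)=S^{-3}\sum_{F\text{ rectangle}}c_F(p)+O(S^{-4}),
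\]
and the same holds for the derivatives in $p$.

At $p=0$, $h(z)$ is the length of the longest strictly increasing chain of matches in $\Delta$. On the subsets $F'$
of a rectangle this length is ${\bf 1}[F'\ne\emptyset]$ plus the indicator that $F'$ contains the two increasing
corners. Its alternating sum is $-1$. The height $h(z-e_1)$ has the same alternating sum if the rectangle avoids
the line $i=z_1$, and has alternating sum $0$ otherwise. Therefore
\[
\sum_{F\text{ rectangle}}c_F(0)=-\#\{\text{rectangles in $\Delta$ meeting the line }i=z_1\}
=-\sum_{b=1}^{k-2}b(k-1-b)=-\binom k3 .
\]

Without matches, $\nu_z=1$ requires an initial $\nu=1$ on the line $i=z_1$ that meets no $\mu=1$ in $k$ cells. This
has probability $p-kp^2+O(p^3)$. Let $p^B=1/(1+\sqrt S)$. For $|p-p^B|\le1/S$ it follows that
\[
\frac{d}{dp}\big(f^{(k)}(p)-p\big)=-2kS^{-1/2}+O(S^{-1}).
\]
The product measure of mean $p^B$ is invariant for the Bernoulli Matching model \cite{BdM2}, so $f^B(p^B)=p^B$.
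Hence $f^{(k)}(p^B)-p^B=-\binom k3S^{-3}+O(S^{-7/2})$, and the unique root is
\[
p^{(k)}=p^B-\frac1{2k}\binom k3S^{-5/2}+O(S^{-3}).
\]
Multiplying by $2$ gives the claim. \eop

\end{document}
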